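# Residuals Reveal the Representation: Personalized Federated Learning without Task Diversity

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for recovering a shared representation usually require diverse client heads, and they treat everything outside the representation as a nuisance. We show that when each client adds a sparse residual orthogonal to the representation, as in FedORS, the residuals alone can determine it. The heads may be nonlinear, identical, zero, or chosen as a function of the residuals.

Consider $n$ clients with $m$ samples each in dimension $d$, and $s$-sparse residuals that cover the orthogonal complement and have no very small nonzero entries. A polynomial-time algorithm attains squared error $O(ds/(nm))$. This rate is minimax optimal and does not involve the dimension of the representation. We also determine how many samples each of polynomially many clients needs: about $s$ for these residuals, about $s^2$ for general sparse residuals, and exactly two for nonlinear residual modules with irreducible mean Hessians.

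## 1 Introduction

Representation-based personalized federated learning pools the data of many clients to find a $k$-dimensional feature space, on which each client fits its own head. The information about this space is normally taken from the heads. If $\lambda\le 1/k$ is the smallest eigenvalue of their second-moment matrix, the squared subspace error is at least of order $\min\{1,d/(nm\lambda)\}$ (Niu et al., 2024). A feature that no training client uses is never learned, so a new client who needs it gains nothing.

FedORS (Anonymous, 2027) gives each client a sparse residual orthogonal to the representation, and seeks a guarantee with $O(s\log d+k+\log n)$ samples per client. Its analysis covers noiseless linear models with diverse heads, and residuals enter only as a source of bias. It also assumes that the error of the current shared model is sparse in every round. At round zero, this already lets each client recover its parameter without collaboration. It therefore remains open what orthogonal residuals contribute and how many local samples they require.

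Our starting point is that orthogonality is a measurement. A residual $\mathbf s_i$ supplies the equations $B^\top\mathbf s_i=0$ for the representation $B$. Sparsity makes these equations precise, because only the noise on $s$ coordinates affects them. FedORS enforces the equations by changing the residual. We solve them for the representation. Our contributions are as follows.

- **Optimal recovery with arbitrary heads.** We give a polynomial-time algorithm that needs no head diversity, warm start, decorrelation of heads from residuals, or assumption on its iterates. For *flat* residuals, whose nonzero entries are at least of order $1/\sqrt s$, it attains the minimax rate $ds/(nm)$.
- **A quadratic barrier.** For general sparse residuals the minimax rate is $s^2/m$, up to logarithms. Additional clients then help only logarithmically. An error floor persists even with diverse heads.
- **Two samples for nonlinear residuals.** Curvature of the residual modules removes this barrier, together with the need for sparsity and incoherence.

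The table gives the samples per client needed for a small constant error, in the parameter ranges of Theorems 1–3.

| Residuals | Sufficient | Insufficient |
|---|---|---|
| Flat and sparse | $O(s\log nm)$ | $s^{1-\gamma}$, for any fixed $\gamma>0$ |
| General sparse | $O(s^2\log nm)$ | $s^2/\log^4 n$ |
| Nonlinear and irreducible | $2$ | $1$ |

## 2 Problem Formulation

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\sigma_j$ for the $j$-th largest singular value. The indicator vector of a set $F$ is $\mathbf 1_F$, and $[H,Z]=HZ-ZH$. The representation $B\in\mathbb R^{d\times k}$ has orthonormal columns. We set $P=BB^\top$ and $Q=I-P$.

### 2.2 Personalized Federated Learning Problem

Client $i\in[n]$ holds $m$ samples $(x,y)$ from its own distribution, and all samples are independent. The server returns a rank-$k$ orthogonal projection $\hat P$.

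**Definition 1 (Subspace distance).** Let
$$\operatorname{dist}=\|\hat P-P\|,\qquad \operatorname{dist}_F=\|\hat P-P\|_F/\sqrt{2k}.$$
These are the largest and the root-mean-square sine of the principal angles, so $\operatorname{dist}_F\le\operatorname{dist}\le1$.

## 3 Linear Residuals

### 3.1 Formulation

For client $i$, define
$$\theta_i=\mathbb E[yx]=Bw_i+\mathbf s_i,\qquad w_i=B^\top\theta_i,\qquad \mathbf s_i=Q\theta_i. \tag{3.1}$$
Collect these vectors as the columns of $\Theta$, $W$ and $S$. Our model is that every $\mathbf s_i$ is $s$-sparse.

This contains linear FedORS. For standard Gaussian inputs it also contains
$$y=h_i(B^\top x)+\langle \mathbf s_i,x\rangle+\text{noise}$$
with an arbitrary head $h_i$. More generally, the law of $y$ may depend in any way on $(B^\top x,A_i^\top x)$, where $B^\top A_i=0$ and $A_i$ has at most $s$ nonzero rows. In that case $\theta_i$ lies in the span of $B$ and $A_i$, so $Q\theta_i$ is $s$-sparse. Classification with additive logits is one example.

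### 3.2 Algorithm

Let $R$ bound the number of residuals that use any one coordinate, and let $\kappa$ bound the row norms of $B$. Put $\ell=\lceil\log_2(nm)\rceil$ and $\nu=C_0\sqrt{\ell/m}$, where $C_0$ is a large absolute constant. The operation $\operatorname{Trim}$ acts on a $d\times n$ matrix in three steps:

1. Set all entries of magnitude at most $2\nu$ to zero.
2. Keep the $R$ entries of largest magnitude in each row.
3. Keep the $s$ remaining entries of largest magnitude in each column.

**Algorithm 1 (Representation from residuals).**

- **Client update.** Each client averages $yx$ over disjoint batches. Two batches of size $\lfloor m/3\rfloor$ give its columns of $Z'$ and $Z$. A further $\ell$ batches of size $m'=\lfloor m/(3\ell)\rfloor$ give its columns of $Z^0,\dots,Z^{\ell-1}$.
- **Server initialization.** Let $V\in\mathbb R^{n\times(d-k)}$ contain the top right singular vectors of $\hat S'=\operatorname{Trim}(Z')$. Set $M^0=0$.
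- **Server update.** For $t=0,\dots,\ell-1$:
  1. Compute $\hat S^t=\operatorname{Trim}(Z-M^tZ^t)$.
  2. Let $P^{t+1}$ project onto a $k$-dimensional subspace orthogonal to the columns of $\hat S^tV$.
  3. Obtain $M^{t+1}$ by projecting each row of $P^{t+1}$ onto the ball of radius $\kappa$.
- **Output** $\hat P=P^\ell$.

The algorithm never fits a head. Subtracting $M^tZ^t$ removes the leakage of the heads into the residual coordinates. Multiplying by the independent matrix $V$ averages the noise across clients.

### 3.3 Theoretical Analysis

**Assumption 1 (Sub-Gaussian data).** For every client, $\mathbb Exx^\top=I$, $\mathbb Ee^{\langle v,x\rangle}\le e^{\|v\|^2/2}$ for all $v$, and $\mathbb Ee^{y^2}\le2$. In particular, $\|\theta_i\|\le1$.

**Assumption 2 (Sparsity).** The matrix $S$ has at most $s$ nonzero entries per column and at most $R=\lfloor Lns/d\rfloor$ per row.

**Assumption 3 (Incoherence).** Every row of $B$ has norm at most $\kappa=\sqrt{\mu k/d}$.

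**Assumption 4 (Residual diversity).** $\frac1nSS^\top\succeq\frac{\rho^2}{d}Q$.

We treat $\mu,L,\rho$ as constants. The residuals are **flat** if every nonzero entry of $S$ has magnitude at least $\rho/\sqrt s$.

When $s>k$, residual diversity places no further restriction on $B$. For a set $T$ of $k+1$ coordinates, define $c_T$ by $\langle c_T,z\rangle=\det[z_T,B_T]$, where the subscript selects rows. This vector is supported on $T$ and orthogonal to $B$, and the Cauchy–Binet formula gives $\sum_Tc_Tc_T^\top=Q$. Draw $T$ with probability $\|c_T\|^2/(d-k)$. The normalized vector then has second moment $Q/(d-k)$, and it uses each coordinate with probability at most $\kappa^2+1/(d-k)$.

**Theorem 1 (Recovery with arbitrary heads).** There are $C,c>0$, depending only on $\mu,L,\rho$, with the following property. Let Assumptions 1–4 hold, with $s\ge\ell$, $s^2k\le cd$ and $m\ge Cs\ell$. Then Algorithm 1 satisfies
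$$\mathbb E\operatorname{dist}_F^2\le
\begin{cases}
C\,\dfrac{ds}{nm}&\text{for flat residuals},\\[2mm]
C\,\dfrac{s^2\ell}{m}&\text{in general}.
\end{cases}\tag{3.2}$$
If also $sk\le\sqrt d$, the same bounds hold for $\mathbb E\operatorname{dist}^2$, with an extra factor $\ell$ in the flat case.

If $s<\ell$, the theorem can be applied with $s$ replaced by $\ell$.

For the lower bounds, let $\mathcal R(\lambda)$ be the minimax value of $\mathbb E\operatorname{dist}_F^2$ under Assumptions 1–4 and $\frac1nWW^\top\succeq\lambda I$. Let $\mathcal R_{\rm flat}$ be its value for flat residuals and unrestricted heads. Estimators may use all the data and unlimited computation.

**Theorem 2 (Optimality).** There are absolute constants $C,c>0$ with the following property. Suppose that $\mu,L\ge C$, $\rho\le c$ and $n\ge Cd\log d$. Let $s\ge C$ be a power of two that divides $d/k$.

(a) $\mathcal R_{\rm flat}\ge c\min\{1,ds/(nm)\}$.

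(b) If $C\log^2n\le s\le\sqrt{d/k}$, $m\ge s$ and $0\le\lambda\le c/k$, then
$$\mathcal R(\lambda)\ge c\min\Big\{1,\ \frac{s^2}{m(1+\lambda d)\log^4n}\Big\}.$$

(c) Fix $A\ge1$ and $\gamma\in(0,1)$. If $s_0(A,\gamma)\le s\le\sqrt{d/k}$, $n\le s^A$ and $m\le s^{1-\gamma}$, then $\mathcal R_{\rm flat}\ge c$.

(d) If $s\ge\sqrt{d/k}$, there are two flat instances with different $P$ and identical data distributions.

All the hard instances are linear models with Gaussian inputs and Gaussian noise. In (b) and (c), the noise variance depends on the client.

**Sample efficiency.** With flat residuals, $\tilde O(ds)$ samples in total suffice, even when every client has fewer than $k$. Learning from heads needs order $dk$ samples. There is no conflict when $s<k$, since Assumption 4 then restricts $B$ to subspaces whose complements are spanned by sparse vectors.

**Error floor.** Part (b) with $\lambda=0$ matches the second rate in (3.2) up to logarithms. For $\lambda>0$, it shows that under label noise a floor in the representation error cannot be avoided by any algorithm. Part (d) shows that the condition $s^2k\le cd$ has the right order.

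### 3.4 Adaptation to New Clients

A new client averages $yx$ over $m_{\rm new}\ge\log d$ samples to obtain $z$. It returns $\hat\theta=\hat Pz+\hat{\mathbf s}$, where $\hat{\mathbf s}$ keeps the $s$ entries of largest magnitude in $(I-\hat P)z$.

**Corollary 1.** For every new client that satisfies Assumption 1 and has $s$-sparse $Q\theta$,
$$\mathbb E\|\hat\theta-\theta\|^2\le C\Big(\frac{k+s\log d}{m_{\rm new}}+\mathbb E\operatorname{dist}^2\Big).$$

With Theorem 1, this covers new clients whose heads point in directions that no training client used.

## 4 Generalizing to Nonlinear Residuals

### 4.1 General Formulation

Appendix C.2 of the FedORS paper projects the first layer of a residual network away from the input directions of the representation. We model this by $x\sim N(0,I)$ and
$$\mathbb E[y\mid x]=h_i(B^\top x)+g_i(Qx),\qquad \mathbb Ee^{y^2}\le2, \tag{4.1}$$
with arbitrary square-integrable $h_i$ and $g_i$.

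Let $H_i=\mathbb E[y(xx^\top-I)]$. Since $Px$ and $Qx$ are independent, $PH_iQ=0$, so $H_i$ commutes with $P$. The block $G_i=QH_iQ$ depends only on $g_i$. It is the mean Hessian of $x\mapsto g_i(Qx)$.

**Assumption 5 (Irreducibility).** For some $\gamma>0$, every symmetric $Z=QZQ$ with trace zero satisfies $\frac1n\sum_i\|[G_i,Z]\|_F^2\ge\gamma\|Z\|_F^2$.

For example, a ReLU unit with weight $a_i\perp B$ has $G_i\propto a_ia_i^\top$. The assumption holds for some $\gamma>0$ whenever the $a_i$ span the range of $Q$ and cannot be split into two mutually orthogonal families. For many uniformly random directions, $\gamma\asymp1/d$.

### 4.2 Algorithm and Guarantee

**Algorithm 2.**

1. Each client evaluates $y(xx^\top-I)$ on two samples, obtaining $\hat H_i$ and $\hat H_i'$.
2. The server forms the following self-adjoint operator on symmetric matrices:
$$\hat{\mathcal L}Z=\frac1{2n}\sum_i\big([\hat H_i,[\hat H_i',Z]]+[\hat H_i',[\hat H_i,Z]]\big).$$
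3. It takes a Frobenius-orthonormal basis $Z_1,\dots,Z_N$ for the eigenvectors with eigenvalue at most $\gamma/8$.
4. It outputs the projection onto the top $k$ eigenvectors of $K=\sum_aZ_a^2$.

**Theorem 3 (Two samples per client).** Under (4.1) and Assumption 5, with $k\le d/3$, Algorithm 2 satisfies
$$\mathbb E\operatorname{dist}^2\le \frac{Ck^6d^4}{\gamma^2n}$$
for an absolute constant $C$. With one sample per client, no estimator is uniformly consistent as $n\to\infty$, even when $\gamma\ge c/d$.

## 5 Conclusion

Orthogonal residuals can replace task diversity, and they allow the representation to be learned without modeling the heads. The local sample requirement is about $s$, about $s^2$, or two, depending on the residuals.

The results rely on exact orthogonality, and Algorithm 1 discloses residual estimates to the server. The bounds in Theorem 2(a)–(c) use label noise. We do not match Theorem 2(b) when $\lambda\gg1/d$, and the polynomial in Theorem 3 is not optimized.

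## A Related Work

**Shared representations.** Tripuraneni et al. (2021), Collins et al. (2021), Niu et al. (2024) and Cai et al. (2026) estimate the shared subspace from the heads. The closest model with sparse corrections is that of Pal et al. (2022). Their general-rank guarantee assumes diverse linear heads and a warm start, and uses about $sdk^4$ samples in total. It does not require orthogonality. As in noisy matrix decomposition (Agarwal et al., 2012), the sparse part is something to be removed before estimating the subspace.

**Sources of the techniques.** Pimentel-Alarcón et al. (2015) identify a subspace from sparse null vectors of its coordinate projections, which they observe exactly. The distribution on $c_T$ is volume sampling (Dereziński & Warmuth, 2018). Trimming by rows and columns is adapted from Yi et al. (2016). Hiding a shift behind rare contamination comes from null estimation (Cai & Jin, 2010), and the scale $s/\sqrt m$ also appears for sparse linear functionals (Collier et al., 2017). Our construction must also preserve exact orthogonality and diversity.

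Commutators are used for block diagonalization by Maehara & Murota (2011). They are applied to Hessians by Ba et al. (2024) and in *Exact Hessian-Commutant Learning of Orthogonal Multi-Head Softmax Attention* (arXiv:2612.11244). In Theorem 3, no individual Hessian can be estimated, and the head blocks are unrestricted.

## B Proofs

We use four standard facts.

- **Schur test.** A matrix with entries bounded by $a$, at most $s$ nonzeros per column and at most $R$ per row has norm at most $a\sqrt{sR}$.
- **Matrix Bernstein** (Tropp, 2012, Theorem 6.2). Let $X_l$ be independent centered symmetric $q\times q$ matrices with $\mathbb EX_l^p\preceq\frac{p!}{2}K^{p-2}\Gamma_l$ for all $p\ge2$. With $v=\|\sum_l\Gamma_l\|$, we have $\Pr(\lambda_{\max}(\sum_lX_l)\ge u)\le qe^{-u^2/(2v+2Ku)}$.
- **Matrix Chernoff** (Tropp, 2012, Theorem 1.1). If $0\preceq X_l\preceq I_q$ are independent and $\sum_l\mathbb EX_l\succeq\Lambda I$, then $\sum_lX_l\succeq\Lambda I/2$ except with probability $qe^{-\Lambda/8}$.
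- **Davis–Kahan.** Suppose that self-adjoint operators $A$ and $A'$ have invariant subspaces with spectra in $(-\infty,a]$ and $[a+g,\infty)$, respectively. Then the product of the two projections has norm at most $\|A-A'\|/g$.

### B.1 Key Lemmas

In B.1 and B.2, the hypotheses of Theorem 1 hold and constants may depend on $\mu,L,\rho$. Assumption 4 implies $n\ge d-k\ge d/2$. Let $\Omega$ be the support of $S$, and let $X_\Omega$ keep the entries of $X$ in $\Omega$. Let $\Pi_i$ project onto the coordinates in the support of $\mathbf s_i$, so that $\sum_i\Pi_i\preceq RI$.

**Lemma 1.** Let $Y=S+E+N$, where $|N_{ji}|\le\nu$ and $|E_{ji}|\le\delta_j\le2\kappa$. Then
$$\operatorname{Trim}(Y)=S+N_\Omega+F+G,$$
where:

- $F$ has at most $2s$ nonzeros per column and $2R$ per row, its entries are bounded by $6\kappa$, and $\|F\|_F\le5\sqrt R\,\|\delta\|$;
- $G$ is supported on $\Omega$ and its entries are bounded by $2\nu$. It vanishes if every nonzero entry of $S$ exceeds $3\nu+2\kappa$ in magnitude.

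*Proof.* Call an entry *true* if it lies in $\Omega$, and *false* otherwise. Let $-G$ consist of the true entries deleted in step 1. The claims about $G$ follow.

A false entry that survives step 1 satisfies $2\nu<|Y_{ji}|\le\nu+\delta_j$, hence $|Y_{ji}|\le2\delta_j$. The false entries that survive step 2 therefore have squared norm at most $4R\|\delta\|^2$.

If step 2 deletes $a$ true entries from a row, it keeps at least $a$ false entries there, each at least as large as those deleted. The same holds for step 3 and columns. Thus each of the following three disjoint sets has entries bounded by $4\kappa$ and squared norm at most $4R\|\delta\|^2$: the true entries deleted in step 2, those deleted in step 3, and the false entries finally kept.

The matrix $F$ is their signed sum plus $E_\Omega$. Since $\|E_\Omega\|_F\le\sqrt R\,\|\delta\|$ and $\sqrt{12}+1<5$, the bounds follow. ∎

Define
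$$N'=Z'-\Theta,\qquad N^t=(Z-\Theta)-M^t(Z^t-\Theta).$$
Let $V_i^\top$ be row $i$ of $V$, and put $\beta=\max_i\|V_i\|$.

**Lemma 2.** For each $t$,
$$\mathbb E\|B^\top N^t_\Omega V\|_F^2\le Cks/m.$$
Moreover, with probability at least $1-1/(nm)$, the following hold for every $t$ and every $N\in\{N',N^0,\dots,N^{\ell-1}\}$:
$$\max_{j,i}|N_{ji}|\le\nu,\qquad \|N_\Omega\|\le C\nu\sqrt{sn/d},\qquad \|B^\top N^t_\Omega V\|\le C\nu(\beta\sqrt R+1).$$

*Proof.* By Assumption 1, the centered vector $\zeta=yx-\theta_i$ satisfies $\|\langle\zeta,a\rangle\|_{L^p}\le Cp\|a\|$.

We treat the two terms of $N^t$ separately, and $N'$ like the first term. In each term, column $i$ averages $m_0$ copies of $M\zeta$, where $(M,m_0)$ is $(I,\lfloor m/3\rfloor)$ or $(M^t,m')$. The matrices $M$ and $V$ are independent of the batch in that term of $N^t$, so we condition on them.

In both cases $m_0\ge\ell$. Since $\|\Pi_iM^t\|^2\le s\kappa^2$ and $s\kappa^2\ell\le1$, we also have
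$$\|\Pi_iM\|^2/m_0\le C/m.$$
The same bound holds with a single row of $M$ in place of $\Pi_iM$. Scalar Bernstein and a union bound now give the entrywise claim. By independence across clients, each term has second moment at most
$$\frac Cm\sum_i\|V_i\|^2\|\Pi_iB\|_F^2\le\frac{Cds\kappa^2}{m}\le\frac{C'ks}{m}.$$

For the spectral bounds, let $(A,U)$ be $(I_d,I_n)$ or $(B,V)$. Put $\alpha=\max_i\|\Pi_iA\|_F$ and $b=\max_i\|U_i\|\le1$. One sample contributes $\xi U_i^\top$, with $\xi=A^\top\Pi_iM\zeta/m_0$. For $p\ge2$,
$$\|\langle\xi,a\rangle\|_{L^p}\le\frac{Cp\|\Pi_iAa\|}{\sqrt{mm_0}},\qquad \big\|\|\xi\|\big\|_{L^p}\le\frac{Cp\alpha}{\sqrt{mm_0}}.$$
The symmetric dilation $X$ of $\xi U_i^\top$ satisfies
$$X^p\preceq(\|\xi\|\|U_i\|)^{p-2}\operatorname{diag}\big(\|U_i\|^2\xi\xi^\top,\ \|\xi\|^2U_iU_i^\top\big).$$
By Hölder's inequality, matrix Bernstein applies with
$$K=\frac{C\alpha}{\sqrt{mm_0}},\qquad \Gamma=\frac{C}{mm_0}\operatorname{diag}\big(b^2A^\top\Pi_iA,\ \alpha^2U_iU_i^\top\big).$$
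Summing over samples and clients gives $v\le C(b^2R+\alpha^2)/m$. As $m_0\ge\ell$, the norm of the sum is at most $C\nu(b\sqrt R+\alpha)$, except with probability $(nm)^{-3}$. Finally, $\alpha\le\sqrt s$ in the first case and $\alpha\le\sqrt s\,\kappa\le1$ in the second. ∎

### B.2 Proof of Main Theorem

**Proof of Theorem 1.** Work on the event of Lemma 2. Its complement contributes at most $1/(nm)$ to either risk. For general residuals we may assume that $s\nu$ is below a small constant, since otherwise (3.2) is trivial. Put $\sigma=\rho\sqrt{n/d}\le\sigma_{d-k}(S)$, and note that $\sqrt{sR}\le Cs\sigma$.

*Step 1: the trimmed matrices are close to $S$.* We have
$$Z-M^tZ^t=S+(P-M^t)\Theta+N^t.$$
Lemma 1 applies with $\delta_j$ equal to the norm of row $j$ of $P-M^t$. It also applies to $Z'$, with $0$ in place of $M^t$. Lemma 2 and the Schur test give
$$\|N_\Omega\|\le C\sqrt s\,\nu\sigma,\qquad \|F\|\le Cs\kappa\sigma,\qquad \|G\|\le C\omega\sigma.$$
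Here $\omega=s\nu$ in general. For flat residuals $\omega=0$, because $\rho/\sqrt s>3\nu+2\kappa$.

With suitable constants in the hypotheses, $\hat S'$ and all $\hat S^t$ are within $\sigma/8$ of $S$. Hence
$$\sigma_{d-k}(\hat S^tV)\ge\sigma_{d-k}(\hat S')-\sigma/4\ge\sigma/2.$$

*Step 2: orthogonality gives a contraction.* We have $I-P^{t+1}=(\hat S^tV)(\hat S^tV)^+$ and $B^\top S=0$. Therefore, in both the spectral and the Frobenius norm,
$$\|B^\top(I-P^{t+1})\|\le\frac2\sigma\,\|B^\top(N^t_\Omega+F+G)V\|. \tag{B.1}$$

Put $e_t=\|P^t-P\|_F$, with $P^0=0$. The rows of $P$ lie in the ball of radius $\kappa$, so $\|M^t-P\|_F\le e_t$. Each column $f$ of $F$ satisfies $\|B^\top f\|\le\kappa\sqrt{2s}\,\|f\|$. It follows that
$$\|B^\top F\|_F\le Cs\kappa\sigma e_t,\qquad \|B^\top G\|_F\le C\sqrt k\,\omega\sigma.$$
Since $e_{t+1}=\sqrt2\,\|B^\top(I-P^{t+1})\|_F$ and $s\kappa$ is small,
$$e_{t+1}\le\tfrac12e_t+\frac C\sigma\|B^\top N^t_\Omega V\|_F+C\sqrt k\,\omega.$$

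Unroll this recursion from $e_0=\sqrt k$, and apply Minkowski's inequality and Lemma 2. For $t\in\{\ell-1,\ell\}$, the expectation of $e_t^2$ on our event is at most
$$Ck\Big(4^{-\ell}+\frac{ds}{nm}+\omega^2\Big).$$
Since $4^{-\ell}\le1/(nm)$ and $n\ge d/2$, this proves (3.2).

*Step 3: the spectral norm.* By Lemma 1, every column of $\hat S'$ has norm at most $2$. Thus $\beta\le2/\sigma_{d-k}(\hat S')\le C/\sigma$, and $\beta\sqrt R\le C\sqrt s$. Lemma 2 and (B.1) give
$$\operatorname{dist}\le C\Big(\sqrt{\frac{ds\ell}{nm}}+s\kappa e_{\ell-1}+\omega\Big).$$
If $sk\le\sqrt d$, then $s^2\kappa^2k\le\mu$. Step 2 now gives the claim. ∎

**Proof of Corollary 1.** Put $\xi=z-\theta$ and $e=(P-\hat P)\theta$, so that $\|e\|\le\operatorname{dist}$. Then
$$(I-\hat P)z=Q\theta+e+(I-\hat P)\xi.$$
Compare $\hat{\mathbf s}$ with $Q\theta$ on the union of their supports. As $\hat{\mathbf s}$ is the best $s$-sparse approximation,
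$$\|\hat{\mathbf s}-Q\theta\|\le2\|e\|+2\sqrt{2s}\,\|(I-\hat P)\xi\|_\infty.$$
Also $\|\hat Pz-P\theta\|\le\|e\|+\|\hat P\xi\|$. Finally, $\mathbb E\|\hat P\xi\|^2\le Ck/m_{\rm new}$, and Bernstein's inequality gives $\mathbb E\|(I-\hat P)\xi\|_\infty^2\le C\log d/m_{\rm new}$. ∎

### B.3 Proof of the Lower Bounds

**A base instance.** Split the coordinates into $k$ blocks of size $D=d/k$. Let $P_0$ project onto the vectors that are constant on each block. Within a block, $\mathbf 1$ denotes its indicator.

Split each block into halves $A_1,A_2$, and each half into groups of size $s/4$. Join the groups of $A_1$ to those of $A_2$ by a bipartite expander, with bounded degree and Laplacian gap bounded below (Hoory et al., 2006). An edge $\{F_1,F_2\}$, with $F_h\subseteq A_h$, defines a set $T=F_1\cup F_2$ of size $s/2=2^q$. For $z$ on the block,
$$\sum_T\min_\beta\|(z-\beta\mathbf 1)_T\|^2\ge c\min_\beta\|z-\beta\mathbf 1\|^2. \tag{B.2}$$
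Indeed, each summand is the variation within its two groups plus $s/8$ times the squared difference of their means. The Laplacian gap controls the variation of the means.

Identify $T$ with $\mathbb F_2^q$ so that $F_1$ is the zero set of
$$f(x)=x_q+\sum_{l\le(q-1)/2}x_{2l-1}x_{2l}.$$
The Walsh sums of $(-1)^f$ factor over these pairs of variables, and have magnitude at most $2^{q/2+1}$.

For every edge and every nonconstant Walsh character on $T$, create two clients with signs $\tau_i=\pm1$. Let $T_i=T$, and let $b_i$ be the character scaled to norm $1/10$. Then
$$\langle b_i,\mathbf 1\rangle=0,\qquad |\langle b_i,\mathbf 1_F\rangle|\le1/10\quad\text{for every group }F. \tag{B.3}$$

This creates $\Theta(d)$ clients. Repeat the collection as often as $n$ permits, and give the remaining clients pure noise. Each coordinate lies in $O(ns/d)$ sets $T_i$, and (B.2) gives
$$\sum_ib_ib_i^\top\succeq c(n/d)(I-P_0). \tag{B.4}$$

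All instances below have $x\sim N(0,I)$, $\|\theta_i\|\le0.3$ and noise variance at most $1/4$, so Assumption 1 holds. They also satisfy Assumption 3 with $\mu=4$.

**Proof of Theorem 2(a).** In each block, let $\chi$ take values $\pm1$ on $A_1$ and $0$ on $A_2$. Let the representation on that block be spanned by $u=\mathbf 1+\varepsilon\chi$, where $\varepsilon\le1/4$. Take noise variance $1/4$, zero heads, and
$$\mathbf s_i=b_i-\eta_i\mathbf 1_{T_i},\qquad \eta_i=\frac{\langle b_i,u\rangle}{\langle\mathbf 1_{T_i},u\rangle}.$$
Then $\mathbf s_i\perp u$. It is flat, because $|\eta_i|\le\|b_i\|_\infty/3$.

To check diversity, note that $\langle\mathbf s_i,z\rangle=\langle b_i,z-\beta u\rangle$, where $\beta$ makes $z-\beta u$ sum to zero on $T_i$. By Parseval's identity, the sum of these squares over the characters of $T$ is $\|(z-\beta u)_T\|^2/100$. Applying (B.2) to the entrywise quotient $z/u$ proves Assumption 4.

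Flipping one sign changes $O(ns/d)$ of the $\eta_i$, each by $O(\varepsilon s^{-3/2})$. Each affected residual moves by $O(\varepsilon/s)$. The Kullback–Leibler divergence between the two data distributions is therefore at most $Cnm\varepsilon^2/(ds)$.

Choose $\varepsilon^2=c\min\{1,ds/(nm)\}$. By Pinsker's inequality, under uniform signs any estimator gets each of the $d/2$ signs wrong with probability at least $1/4$.

Two sign patterns at Hamming distance $h$ give subspaces with $\operatorname{dist}_F^2\ge c\varepsilon^2h/d$. To see this, use the coordinates in $A_2$ to get $|\beta-1|\sqrt{D/2}\le\|\beta u'-u\|$, and hence $\|u'-u\|\le C\min_\beta\|\beta u'-u\|$. Rounding $\hat P$ to the nearest member of the family proves (a). ∎

**Proof of Theorem 2(b) and (c).** We rotate the representation and hide the change behind rare, small residual entries.

*Step 1: matching moments.* Put $p=s/(4D)$. Let $\pi$ be a symmetric continuous distribution on $[-1,1]$, with orthonormal polynomials $\psi_l$. For an integer $J\ge1$ and small $\delta$, let $\pi_\delta$ have an atom of mass $1-p$ at $\delta$, together with a part whose density with respect to $\pi$ is
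$$p+(1-p)\sum_{l=1}^J\big(\psi_l(0)-\psi_l(\delta)\big)\psi_l(x).$$
This density is nonnegative when $|\delta|\le c_Jp$, for some $c_J\in(0,1/4]$. For the arcsine law we may take $c_J=1/(4J^2)$, since the Chebyshev polynomials satisfy $|T_l|\le1$ on $[-1,1]$ and $|T_l'|\le2l$ on $[-1/2,1/2]$.

For $1\le l\le J$, we have $\int\psi_l\,d\pi_\delta=(1-p)\psi_l(0)$. So all the $\pi_\delta$ are centered and share their first $J$ moments.

*Step 2: the instances.* Fix $a\le c_0/\sqrt s$, where $c_0$ is a small absolute constant. In each block put
$$u_0=\mathbf 1/\sqrt D,\qquad u_1=(\mathbf 1_{A_1}-\mathbf 1_{A_2})/\sqrt D.$$
Draw an independent uniform sign $\chi$ for each block, and use the representation vector $u_0\cos\varepsilon+\chi u_1\sin\varepsilon$. Call the resulting projection $P$. For client $i$, set
$$\theta_i^0=b_i+2\tau_i\sqrt{k\lambda}\,u_0,\qquad \delta=(P-P_0)\theta_i^0.$$
The vector $\theta_i^0$ does not depend on $\chi$.

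On the block, $P-P_0$ has norm $\sin\varepsilon$ and acts within the span of $u_0,u_1$. By (B.3), $\|\delta\|_\infty\le C\varepsilon\sqrt{1+\lambda d}/D$. Thus $\|\delta\|_\infty\le c_Jpa$ for
$$\varepsilon=\min\Big\{\frac12,\ \frac{c\,c_Jsa}{\sqrt{1+\lambda d}}\Big\}. \tag{B.5}$$

Independently for each client, draw $X$ on its block with independent coordinates $X_j/a\sim\pi_{\delta_j/a}$. Condition on the event $\mathcal E$ that at most $s/2$ coordinates differ from $\delta_j$. Chernoff's bound gives $\Pr(\mathcal E^c)\le e^{-s/12}$. With $T_i=F_1\cup F_2$, put
$$\Sigma_h=\langle X,\mathbf 1_{A_h}\rangle,\qquad v=X-\frac4s\sum_{h=1}^2\Sigma_h\mathbf 1_{F_h},\qquad \theta_i=\theta_i^0+v.$$
On $\mathcal E$, we have $\|X\|_1\le sa$ and $\|v\|\le4a\sqrt s\le1/10$. Without the conditioning, $\|v\|\le2ad$. Give the client noise variance $1/4-\|v\|^2$.

*Step 3: the assumptions hold.* The vector $v$ sums to zero on each half, so $Pv=0$. Hence
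$$\mathbf s_i=Q\theta_i=b_i+(X-\delta)-\frac4s\sum_h\Sigma_h\mathbf 1_{F_h}, \tag{B.6}$$
which is $s$-sparse. A fixed coordinate lies in the support of $X-\delta$ for at most $ns/(2d)$ clients in expectation. Chernoff's bound gives Assumption 2 with probability at least $0.95$.

The conditioning leaves $\|\mathbb Ev\|\le4ad\,e^{-s/12}\le1/d$. Pairing the signs $\tau_i$ and using (B.4) with $\varepsilon\le1/2$ gives
$$\sum_i(Q\theta_i^0)(Q\theta_i^0)^\top\succeq\sum_iQb_ib_i^\top Q\succeq c(n/d)Q.$$
Since $\mathbb E\mathbf s_i=Q\theta_i^0+\mathbb Ev$, it follows that $\sum_i\mathbb E\mathbf s_i\mathbf s_i^\top\succeq c'(n/d)Q$. Matrix Chernoff gives Assumption 4 with probability at least $0.95$.

Finally, $WW^\top$ is diagonal and each block has at least $n/(2k)$ clients. The same pairing gives $\frac1nWW^\top\succeq2\lambda\cos^2\varepsilon\,I\succeq\lambda I$.

*Step 4: overlaps are small.* Let $v,v'$ be independent draws for the same client and the same sign. With $\Phi_h=\langle X,\mathbf 1_{F_h}\rangle$,
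$$\langle v,v'\rangle=\langle X,X'\rangle+\frac4s\sum_h\big(\Sigma_h\Sigma_h'-\Sigma_h\Phi_h'-\Phi_h\Sigma_h'\big).$$

Before conditioning, the $X_j$ are independent, centered and bounded by $a$, with variance at most $2pa^2$. Thus $\langle X,X'\rangle$ is a sum of centered terms bounded by $a^2$. Its variance is at most $4Dp^2a^4\le a^4$, because $s^2\le D$. By Bernstein's inequality, its $L^j$ norm is at most $Cja^2$.

Bernstein's inequality also bounds the tails of $\Sigma_h$ and $\Phi_h$ by $2e^{-cu^2/(sa^2)}$ for $u\le sa$. On $\mathcal E$, neither exceeds $sa$ in magnitude. Their conditional $L^j$ norms are therefore at most $Ca\sqrt{sj}$. Conditioning increases probabilities by at most a constant factor, so
$$\mathbb E|\langle v,v'\rangle|^j\le(Cja^2)^j. \tag{B.7}$$

*Step 5: the signs are indistinguishable.* Replace each label by $y'=2(y-\langle x,\theta_i^0\rangle)$. Then $(x,y')$ is jointly Gaussian, with standard marginals and cross-covariance $2v$. Let $\Lambda_v$ be the likelihood ratio of $m$ such samples against independent marginals. Mehler's Hermite expansion gives
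$$\langle\Lambda_v,\Lambda_{v'}\rangle_{L^2}=(1-4\langle v,v'\rangle)^{-m}.$$
For the mixtures $\Lambda_\pm$ over $v$ under the two signs, it follows that
$$\|\Lambda_+-\Lambda_-\|_{L^2}^2=\sum_{j\ge1}\binom{m+j-1}{j}4^j\,\big\|\mathbb E_+v^{\otimes j}-\mathbb E_-v^{\otimes j}\big\|_F^2.$$

Suppose that $J\le m$ and $ma^2$ is below a small constant. We bound three ranges of $j$.

- For $j\le J$, the unconditioned moments agree, because $v$ is the same linear function of $X$ under both signs. Conditioning changes each tensor by at most $2e^{-s/12}(2ad)^j$, and the binomial coefficient is at most $(2m)^j$.
- For $J<j\le m$, use $\|\mathbb Ev^{\otimes j}\|_F^2=\mathbb E\langle v,v'\rangle^j$, the estimate (B.7), and the bound $(2em/j)^j$ on the binomial coefficient.
- For $j>m$, the binomial coefficient is at most $4^j$, and $|\langle v,v'\rangle|\le1/100$.

Together these give
$$\|\Lambda_+-\Lambda_-\|_{L^2}^2\le C\big(d^{2J}e^{-s/6}+(Cma^2)^J+2^{-m}\big). \tag{B.8}$$

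If (B.8) is at most $(10n)^{-2}$, flipping one block's sign changes the law of all the data by at most $0.1$ in total variation. Every estimator then misses each sign with probability at least $0.45$.

Round $\hat P$ to the nearest member of the family. Then $\operatorname{dist}_F^2$ is at least $c\varepsilon^2$ times the fraction of missed signs. Discarding the instances that violate the assumptions lowers the expected fraction by at most $0.1$. The minimax risk is therefore at least $c\varepsilon^2$.

*Step 6: parameters.* For (b), take the arcsine law, $a=c_0/\sqrt m$ and $J=\lceil C_1\log n\rceil$. Since $s\ge C\log^2n$, the bound (B.8) is small enough. Then (B.5) gives the claim.

For (c), extra samples can only help, so assume $m=\lceil s^{1-\gamma}\rceil$. Take $\lambda=0$, $a=c_0/\sqrt s$, $J=\lceil3A/\gamma\rceil$, and $\pi$ uniform on $\{1/2\le|x|\le1\}$. In (B.6), the nonzero entries outside $T_i$ have magnitude at least $a/4$. Those inside have magnitude at least $\|b_i\|_\infty-6a$. The residuals are therefore flat. For large $s$, the bound (B.8) is small enough and $\varepsilon=1/2$. ∎

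**Proof of Theorem 2(d).** Fix one group $F$ in each block, and put $\beta_i=2\langle b_i,\mathbf 1_F\rangle/s$. Then
$$\theta_i:=b_i+\beta_i\mathbf 1=(b_i-\beta_i\mathbf 1_F)+\beta_i(\mathbf 1+\mathbf 1_F).$$
The first residual is orthogonal to $\mathbf 1$, and the second to $\mathbf 1+\mathbf 1_F$.

By (B.3), $|\beta_i|\le1/(5s)$, and $\beta_i=0$ unless $F\subseteq T_i$. Both residuals are therefore flat and supported on $T_i$. Since $s^2\ge D$, we have $\|\theta_i\|\le0.3$. The second residual is the image of the first under $I-\frac2s\mathbf 1_F\mathbf 1_F^\top$, whose singular values lie in $[1/2,1]$. By (B.4), both families satisfy Assumption 4. ∎

### B.4 Proof for Nonlinear Residuals

**Proof of Theorem 3.** Let $\mathcal L=\mathbb E\hat{\mathcal L}$, so that
$$\langle Z,\mathcal LZ\rangle=\frac1n\sum_i\|[H_i,Z]\|_F^2.$$
This operator annihilates $P$ and $Q$. It preserves each of the two diagonal blocks and the off-diagonal block. Let $\mathcal A$ be the invariant space of symmetric matrices of the form $PZP+\alpha Q$.

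*Step 1: $\mathcal L\succeq\gamma/4$ on $\mathcal A^\perp$, for all heads.* For traceless $Z=QZQ$, this follows from Assumption 5.

Now let $Z=E+E^\top$ with $E=QEP$, and write $|Z|=(Z^2)^{1/2}$. In an eigenbasis of $Z$, the inequality $\big||a|-|b|\big|\le|a-b|$ gives
$$\|[H_i,|Z|]\|_F\le\|[H_i,Z]\|_F,$$
as in Araki & Yamagami (1981). The matrix $|Z|$ is block diagonal. Its $Q$-block $Y=(EE^\top)^{1/2}$ has rank at most $k$, and $\|Y\|_F^2=\|Z\|_F^2/2$.

Removing the component of $Y$ along $Q$ leaves at least a fraction $1-k/(d-k)\ge1/2$ of its squared norm. Assumption 5 now gives $\langle Z,\mathcal LZ\rangle\ge\gamma\|Z\|_F^2/4$.

*Step 2: recovering $P$.* Put $\eta=8\|\hat{\mathcal L}-\mathcal L\|/\gamma$. We show that $\operatorname{dist}\le Ck^3\eta$. We may assume $\eta\le k^{-3}/100$.

By Davis–Kahan, every unit element of $\mathcal N=\operatorname{span}\{Z_a\}$ is within $\eta$ of $\mathcal A$, and $P/\sqrt k$ is within $\eta$ of $\mathcal N$. In particular, $N\le\dim\mathcal A\le2k^2$.

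Let $Z_a'$ be the projection of $Z_a$ onto $\mathcal A$, and put $K'=\sum_a(Z_a')^2$. Then $K'$ commutes with $P$, and $\|K-K'\|\le4k^2\eta$. Bessel's inequality gives
$$QK'Q=\sum_a\frac{\langle Z_a,Q\rangle^2}{(d-k)^2}\,Q\preceq\frac{Q}{d-k}\preceq\frac Q{2k}.$$

Let $u$ be a unit vector in the range of $P$, and let $Z$ be the projection of $P/\sqrt k$ onto $\mathcal N$. By Cauchy–Schwarz,
$$u^\top Ku=\sum_a\|Z_au\|^2\ge\|Zu\|^2\ge(k^{-1/2}-\eta)^2.$$
Hence $u^\top K'u\ge3/(4k)$. The range of $P$ is thus the top eigenspace of $K'$, with gap at least $1/(4k)$. Davis–Kahan proves the claim.

*Step 3: estimation.* Assumption (4.1) gives $\|\mathbb E\hat H_i^2\|\le Cd$. Thus $\mathbb E\|[\hat H_i,Z]\|_F^2\le Cd\|Z\|_F^2$ for every fixed matrix $Z$. Apply this twice, sum over an orthonormal basis of symmetric matrices, and use independence across clients. The result is
$$\mathbb E\|\hat{\mathcal L}-\mathcal L\|^2\le Cd^4/n,$$
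which proves the upper bound.

*Step 4: one sample is not enough.* Let the $a_i$ be independent and uniform on the unit sphere in the range of $Q$, and let the $\tau_i$ be independent uniform signs. Take $y\in\{\pm\frac12\}$ with
$$\mathbb E[y\mid x]=\tfrac12\tau_i\cos\langle a_i,x\rangle.$$
Then $G_i=-\frac12e^{-1/2}\tau_ia_ia_i^\top$. For traceless symmetric $Z=QZQ$,
$$\mathbb E\|[a_ia_i^\top,Z]\|_F^2=\frac{2\|Z\|_F^2}{d-k+2}.$$
So Assumption 5 holds with $\gamma=c/d$, with probability tending to one as $n\to\infty$. After averaging over $\tau_i$, the single label of each client is a fair coin independent of its input. The law of the data is then the same for every $B$. ∎
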